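# Adaptive Markov Chain Monte Carlo: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm draws $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$, where $\theta_n$ is computed from earlier simulations. The output is in general not a Markov chain, so its convergence needs a separate proof. Atchadé, Fort, Moulines and Priouret (2011), hereafter AFMP, gave one that lets the invariant distribution $\pi_\theta$ vary with $\theta$. Their main result has two parts: convergence of the marginal distribution (Theorems 1.3.2, 1.3.3, 1.3.5 and 1.3.7), and a strong law of large numbers for unbounded functions (Theorems 1.4.3 and 1.4.4). This note proves both parts at full strength without quoting any result on Markov chains. Beyond basic analysis and measure theory, it uses only Kronecker's lemma and the almost sure convergence of $L^2$-bounded martingales.

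Most of the work in existing proofs concerns the fixed kernels $P_\theta$. One must construct $\pi_\theta$, prove geometric ergodicity uniformly in $\theta$, solve the Poisson equation, and show that the solution is Lipschitz in the kernel. AFMP quote the first three steps. For the fourth, they bound $\pi_\theta-\pi_{\theta'}$ and then sum a double series, following Benveniste et al. (1990) and Andrieu and Moulines (2006). Fort et al. (2011) extend this approach. Laitinen and Vihola (2024) give a self-contained account for bounded functions and uniformly ergodic kernels with a common target.

Under a drift condition, the most elementary route we know starts from Hairer and Mattingly (2011). They introduce a metric on the state space, identify its Lipschitz seminorm with a norm modulo constants, and prove a contraction by comparing pairs of starting points. Carè et al. (2019) deduce the regularity of the Poisson equation from this through further perturbation lemmas.

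Here all four steps follow from an estimate at a single starting point (Lemma 3.2). We subtract the minorizing measure $\nu$ at *every* point, including those where the minorization fails. The kernel $Q_\theta(x,\cdot)=P_\theta(x,\cdot)-\nu$ is signed, but it is a strict contraction in a weighted supremum norm. Since $\nu$ depends on neither $x$ nor $\theta$, the operator $R_\theta=(I-Q_\theta)^{-1}$ satisfies

$$\pi_\theta=\nu R_\theta,\qquad (I-P_\theta)R_\theta f=f-\pi_\theta(f),\qquad R_\theta-R_{\theta'}=R_\theta(P_\theta-P_{\theta'})R_{\theta'} .$$

Moreover $P_\theta^nf-Q_\theta^nf$ is constant, which gives geometric ergodicity. No coupling, seminorm, quotient space or Lipschitz bound on $\pi_\theta$ is needed.

Several ingredients are borrowed. When the minorization holds on the whole space, the subtraction is Doeblin's classical argument. For finite chains, $R_\theta$ is the generalized fundamental matrix of Kemeny (1981). The tuning of the weight comes from Hairer and Mattingly (2011). The non-negative kernel obtained by subtracting $\nu$ only on the small set is also classical; see Nummelin (1984), Kartashov (1996) and Hervé and Ledoux (2020, 2023). With that kernel, $\pi_\theta$ must be normalized, and convergence of $P_\theta^n$ needs a further argument. We are not aware of an earlier statement of the signed estimate.

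The martingale decomposition below is that of Andrieu and Moulines (2006). For the abstract theorem on marginals, we keep the idea of freezing the parameter, used by Roberts and Rosenthal (2007) and AFMP. The saving there is smaller: one telescoping sum of real numbers replaces their coupling or their induction on conditional expectations.

Section 2 fixes the framework. Sections 3 and 4 state the main results. Section 5 treats the equi-energy sampler and is not needed for them. Proofs are in Section 6, and two standard lemmas are proved in Section 7.

## 2 A general framework for adaptive MCMC

Let $\{P_\theta,\theta\in\Theta\}$ be Markov kernels on a measurable space $(\mathsf X,\mathcal X)$, jointly measurable in $(\theta,x)$. The process $\{(X_n,\theta_n),n\ge0\}$ is adapted to a filtration $\{\mathcal F_n\}$ and satisfies, for measurable $h\ge0$,

$$\mathbb E[h(X_{n+1})\mid\mathcal F_n]=P_{\theta_n}h(X_n)\quad\text{a.s.}\tag{1}$$

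By a monotone class argument, (1) remains true when $h$ also depends measurably on $\theta_n$. It extends to signed $h$ when $h(X_{n+1})$ is integrable. All functions are measurable and, as in AFMP, the random quantities in the assumptions are taken to be measurable.

## 3 Convergence of the marginal distribution

### 3.1 Notations

For $W:\mathsf X\to[1,\infty)$, let $\mathcal L_W$ be the Banach space of functions with $|f|_W=\sup|f|/W<\infty$. For a signed measure $\mu$ and a signed kernel $Q$, put

$$\|\mu\|_W=\sup_{|f|\le W}|\mu(f)|,\qquad \|Q\|_W=\sup_x\frac{\|Q(x,\cdot)\|_W}{W(x)},\qquad D_W(\theta,\theta')=\|P_\theta-P_{\theta'}\|_W .$$

Thus $\|Q\|_W$ is the operator norm on $\mathcal L_W$. The subscript TV stands for $W=1$. The letter $C$ denotes finite constants that do not depend on the parameter, the state or the time.

### 3.2 Main result

The assumptions are those of AFMP.

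**A1** Each $P_\theta$ has exactly one invariant probability measure $\pi_\theta$.

**A2** *(Diminishing adaptation)* $D_{\rm TV}(\theta_n,\theta_{n-1})\to0$ in probability.

**A3** *(Containment)* For all $\varepsilon>0$, $\lim_N\limsup_n\mathbb P(M_\varepsilon(X_n,\theta_n)>N)=0$, where

$$M_\varepsilon(x,\theta)=\inf\{k\ge0:\|P_\theta^k(x,\cdot)-\pi_\theta\|_{\rm TV}\le\varepsilon\}.$$

**A4** For some probability measure $\pi_\star$, some class $\mathsf F$ of functions bounded by $1$, and all $\varepsilon>0$,

$$\sup_{f\in\mathsf F}\mathbb P(|\pi_{\theta_n}(f)-\pi_\star(f)|\ge\varepsilon)\to0 .$$

**Theorem 3.1** (AFMP, Theorems 1.3.2 and 1.3.3). *Under A1–A3,*

$$\lim_{N\to\infty}\limsup_{n\to\infty}\ \sup_{|f|\le1}\big|\mathbb E[f(X_n)-\pi_{\theta_{n-N}}(f)]\big|=0 .$$

*If A4 also holds, then $\sup_{f\in\mathsf F}|\mathbb E f(X_n)-\pi_\star(f)|\to0$.*

### 3.3 Sufficient conditions

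The next assumption is implied by the condition B1 of AFMP. We do not need their irreducibility hypothesis.

**B1** There are $V:\mathsf X\to[1,\infty)$, $\lambda\in(0,1)$ and $b\in(0,\infty)$ such that:

(a) $P_\theta V\le\lambda V+b$ for all $\theta$;

(b) for each $v\ge1$, some non-zero finite measure $\nu$ satisfies $P_\theta(x,\cdot)\ge\nu$ for all $\theta$ and all $x$ with $V(x)\le v$.

**Lemma 3.2.** *Assume B1. There are $c>0$, $\rho\in(0,1)$ and a measure $\nu$ with $\nu(V)<\infty$ such that the signed kernels $Q_\theta(x,\cdot)=P_\theta(x,\cdot)-\nu$ satisfy*

$$\sup_\theta\|Q_\theta\|_{V+c}\le\rho .$$

Since $V\le V+c\le(1+c)V$, it follows that $\|Q_\theta^j\|_V\le(1+c)\rho^j$. We may therefore define an operator and a signed measure by the norm-convergent series

$$R_\theta=\sum_{j\ge0}Q_\theta^j=(I-Q_\theta)^{-1},\qquad \pi_\theta=\nu R_\theta=\sum_{j\ge0}\nu Q_\theta^j .\tag{2}$$

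**Proposition 3.3.** *Assume B1. Then A1 holds with $\pi_\theta$ given by (2), A3 holds, and*

$$\|P_\theta^n(x,\cdot)-\pi_\theta\|_V\le C\rho^nV(x).\tag{3}$$

For $\alpha\in(0,1)$, Jensen's inequality gives $P_\theta V^\alpha\le\lambda^\alpha V^\alpha+b^\alpha$. Hence B1 and its consequences also hold with $V^\alpha$ in place of $V$. The constants, $\nu$ and $R_\theta$ then depend on $\alpha$. By uniqueness, $\pi_\theta$ does not.

To identify the limit of $\pi_{\theta_n}$, AFMP use the following condition.

**E** There is $\theta_\star\in\Theta$ such that, almost surely, $P_{\theta_n}(x,B)\to P_{\theta_\star}(x,B)$ for all $x\in\mathsf X$ and all $B\in\mathcal X$.

**Proposition 3.4.** *Assume B1 and E. If $\alpha\in(0,1)$ and $f\in\mathcal L_{V^\alpha}$, then $\pi_{\theta_n}(f)\to\pi_{\theta_\star}(f)$ a.s.*

In particular, B1 and E give A4 with $\mathsf F=\{f\}$ whenever $|f|\le1$. If $\pi_\theta$ does not depend on $\theta$, then A4 is trivial. Theorem 3.1 and Proposition 3.3 therefore give:

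**Theorem 3.5** (AFMP, Theorems 1.3.5 and 1.3.7). *Assume B1 and A2.*

*(i) If $\pi_\theta=\pi_\star$ for all $\theta$, then $\sup_{|f|\le1}|\mathbb Ef(X_n)-\pi_\star(f)|\to0$.*

*(ii) If E holds, then $\mathbb Ef(X_n)\to\pi_{\theta_\star}(f)$ for every bounded $f$.*

## 4 Strong law of large numbers

The usual solution of the Poisson equation is $\sum_jP_\theta^j\{f-\pi_\theta(f)\}$, in which both the powers and the centring vary with $\theta$. We use $R_\theta f$ instead.

**Lemma 4.1.** *Assume B1. For $f\in\mathcal L_V$ and $\theta,\theta'\in\Theta$,*

$$R_\theta f-P_\theta R_\theta f=f-\pi_\theta(f),\qquad\|R_\theta\|_V\le C,\qquad\|R_\theta-R_{\theta'}\|_V\le C\,D_V(\theta,\theta').$$

Fix $\alpha\in(0,1)$. AFMP impose the next condition for every $\alpha$, but only the exponent at hand is used.

**B2** $\sum_{k\ge1}k^{-1}D_{V^\alpha}(\theta_k,\theta_{k-1})\,V^\alpha(X_k)<\infty$ a.s.

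**Theorem 4.2** (AFMP, Theorems 1.4.3 and 1.4.4). *Assume B1 and let $f\in\mathcal L_{V^\alpha}$.*

*(i) If B2 holds and $\mathbb EV(X_0)<\infty$, then $n^{-1}\sum_{k=1}^n\{f(X_k)-\pi_{\theta_{k-1}}(f)\}\to0$ a.s.*

*(ii) If E holds, then $n^{-1}\sum_{k=1}^n\pi_{\theta_{k-1}}(f)\to\pi_{\theta_\star}(f)$ a.s.*

## 5 Convergence of the equi-energy sampler

We recall the sampler of Kou et al. (2006) in the form studied by AFMP. Let $\pi$ and $\tilde\pi\propto\pi^\beta$ be probability densities on $\mathsf X=\mathbb R^d$, with $\beta\in(0,1)$. Partition $\mathsf X$ into rings $\mathsf X_1,\dots,\mathsf X_K$ with $\tilde\pi(\mathsf X_\ell)>0$; this positivity follows from the hypotheses of AFMP. Put

$$w=(\pi/\sup\pi)^{1-\beta},\qquad r(x,y)=1\wedge\frac{w(y)}{w(x)} .$$

Fix a Markov kernel $P$ and a swap probability $s$. For a probability measure $\theta$ and $x\in\mathsf X_\ell$, set $P_\theta(x,\cdot)=P(x,\cdot)$ if $\theta(\mathsf X_\ell)=0$, and otherwise

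$$P_\theta h(x)=(1-s)Ph(x)+s\,h(x)+\frac{s}{\theta(\mathsf X_\ell)}\int_{\mathsf X_\ell}r(x,y)\{h(y)-h(x)\}\,\theta(dy).\tag{4}$$

The parameter is the empirical measure $\theta_n=(n+1)^{-1}\sum_{k=0}^n\delta_{Y_k}$ of an auxiliary process.

**EES1** $\pi$ is positive and bounded.

**EES2** $\pi P=\pi$. For each $t>0$, the measures $P(x,\cdot)$ with $\pi(x)\ge t$ dominate a common non-zero measure.

**EES3** $PV\le\lambda V+b$, where $V=w^{-\tau}$, $\tau\in(0,1]$, $\lambda\in(0,1)$ and $b\in(0,\infty)$. Moreover $0\le s<(1-\lambda)/(1-\lambda+\kappa)$, where $\kappa=\tau(1-\tau)^{(1-\tau)/\tau}$ and $0^0=1$.

**EES4** For each bounded $f$, $\theta_n(f)\to\tilde\pi(f)$ a.s.

**EES5** $\sup_n\mathbb EV(Y_n)<\infty$, and $\theta_n(V^\alpha)\to\tilde\pi(V^\alpha)$ a.s. for each $\alpha\in(0,1)$.

**Theorem 5.1** (AFMP, Theorems 1.5.4 and 1.5.6). *Under EES1–EES4, $\mathbb Ef(X_n)\to\pi(f)$ for every bounded $f$. If also EES5 holds and $\mathbb EV(X_0)<\infty$, then $n^{-1}\sum_{k=1}^nf(X_k)\to\pi(f)$ a.s. for every $\alpha\in(0,1)$ and $f\in\mathcal L_{V^\alpha}$.*

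AFMP also assume that $\pi$ is continuous, and they argue through E with $\theta_\star=\tilde\pi$. That condition fails when $s>0$. Indeed, for fixed $x$, the countable set $B=\{Y_k(\omega):k\ge0\}\setminus\{x\}$ receives no swap mass under $\tilde\pi$, whereas its swap mass under $\theta_n$ has a positive limit almost surely.

We compare directly with the limit kernel instead, as Atchadé (2010, Section 3.4) does for a central limit theorem. The drift computation in the proof is that of Atchadé (2010) and AFMP.

## 6 Proof of the main results

### 6.1 Proofs for Section 3

**Proof of Theorem 3.1.** Fix $|f|\le1$ and $n\ge N$, and set

$$a_j=\mathbb E\big[P^j_{\theta_{n-j}}f(X_{n-j})\big],\qquad 0\le j\le N .$$

By (1), $a_{j+1}=\mathbb E[P^j_{\theta_{n-j-1}}f(X_{n-j})]$, which differs from $a_j$ only in the parameter. Changing one factor at a time gives $\|P_\theta^j-P_{\theta'}^j\|_{\rm TV}\le jD_{\rm TV}(\theta,\theta')$. Also $|P_\theta^Nf(x)-\pi_\theta(f)|\le\varepsilon$ when $M_\varepsilon(x,\theta)\le N$, because $P_\theta$ fixes $\pi_\theta$ and does not increase total variation. Telescoping from $a_0=\mathbb Ef(X_n)$ to $a_N$, we get

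$$\big|\mathbb E[f(X_n)-\pi_{\theta_{n-N}}(f)]\big|\le\sum_{j<N}j\,\mathbb ED_{\rm TV}(\theta_{n-j},\theta_{n-j-1})+\varepsilon+2\,\mathbb P\big(M_\varepsilon(X_{n-N},\theta_{n-N})>N\big).$$

As $n\to\infty$ the sum vanishes by A2, since $D_{\rm TV}\le2$. Now let $N\to\infty$, using A3, and then $\varepsilon\to0$. The second claim follows because A4 and boundedness give $\sup_{f\in\mathsf F}\mathbb E|\pi_{\theta_n}(f)-\pi_\star(f)|\to0$. ∎

**Proof of Lemma 3.2.** Fix $x_0\in\mathsf X$ and put

$$a=V(x_0)+b,\qquad\delta=(1-\lambda)/2,\qquad v=3a/\delta .$$

Take $\nu$ from B1(b) for this $v$, and set $c=a/\nu(\mathsf X)$ and $W=V+c$. Since $V(x_0)\le v$, we have $\nu(V)\le P_\theta V(x_0)\le a$. Hence

$$a\le\nu(W)\le2a,\qquad P_\theta W\le W-2\delta V+a .$$

If $V(x)\le v$, the measure $Q_\theta(x,\cdot)$ is non-negative, so

$$\|Q_\theta(x,\cdot)\|_W=P_\theta W(x)-\nu(W)\le W(x)-2\delta V(x).$$

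If $V(x)>v$, then $3a<\delta V(x)$, so

$$\|Q_\theta(x,\cdot)\|_W\le P_\theta W(x)+\nu(W)\le W(x)-\delta V(x).$$

As $V\ge W/(1+c)$, we may take $\rho=1-\delta/(1+c)$. ∎

**Proof of Proposition 3.3.** We have $P_\theta h=Q_\theta h+\nu(h)$, and $P_\theta$ fixes constants. By induction,

$$P_\theta^nf=Q_\theta^nf+\sum_{j<n}\nu(Q_\theta^jf),\qquad f\in\mathcal L_V .$$

Together with (2), this gives (3). As the total variation limit of $P_\theta^n(x,\cdot)$, the measure $\pi_\theta$ is an invariant probability measure. Any invariant probability measure $\mu$ satisfies $\mu(f)=\mu(P_\theta^nf)\to\pi_\theta(f)$ for bounded $f$. This proves A1.

Iterating B1(a) in (1) gives

$$\mathbb E[V(X_n)\mid\mathcal F_0]\le V(X_0)+b/(1-\lambda).\tag{5}$$

By the conditional Markov inequality, $\{V(X_n)\}$ is bounded in probability. By (3), $M_\varepsilon(x,\theta)>N$ forces $V(x)>\varepsilon\rho^{-N}/C$. This proves A3. ∎

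**Proof of Proposition 3.4.** Construct $\nu$ and $Q_\theta$ from $V^\alpha$, and fix an outcome for which the convergence in E holds. Suppose $h_n\to h$ pointwise and $\sup_n|h_n|_{V^\alpha}<\infty$. Then $Q_{\theta_n}h_n\to Q_{\theta_\star}h$ pointwise, by Lemma 7.2 for $P_{\theta_n}(x,\cdot)$ and dominated convergence for $\nu$. By induction, $Q_{\theta_n}^jf\to Q_{\theta_\star}^jf$ pointwise for every $j$. Since $|Q_\theta^jf|\le C\rho^jV^\alpha$, dominated convergence applies to $\pi_{\theta_n}(f)=\sum_j\nu(Q_{\theta_n}^jf)$. ∎

### 6.2 Proofs for Section 4

**Proof of Lemma 4.1.** The first claim is the identity $(I-Q_\theta)R_\theta f=f$ written out. The second follows from (2). For the third,

$$R_\theta-R_{\theta'}=R_\theta(Q_\theta-Q_{\theta'})R_{\theta'}=R_\theta(P_\theta-P_{\theta'})R_{\theta'} .\qquad∎$$

**Proof of Theorem 4.2.** Construct $R_\theta$ from $V^\alpha$, and put $g_k=R_{\theta_k}f$ and $Z_k=g_{k-1}(X_k)$. By Lemma 4.1, $|g_k|\le CV^\alpha$, so (5) shows that $\{Z_k\}$ is bounded in $L^{1/\alpha}$. By (1),

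$$\sum_{k=0}^{n-1}(g_k-P_{\theta_k}g_k)(X_k)=\sum_{k=1}^n\big\{Z_k-\mathbb E[Z_k\mid\mathcal F_{k-1}]\big\}+\big\{g_0(X_0)-Z_n\big\}+\sum_{k=1}^{n-1}(g_k-g_{k-1})(X_k).\tag{6}$$

The first two terms on the right are $o(n)$ a.s. by Lemma 7.1. By Lemma 4.1, the absolute value of the third is at most

$$C\sum_{k=1}^{n-1}D_{V^\alpha}(\theta_k,\theta_{k-1})V^\alpha(X_k),$$

which is $o(n)$ a.s. by B2 and Kronecker's lemma.

The left side of (6) equals $\sum_{k=0}^{n-1}\{f(X_k)-\pi_{\theta_k}(f)\}$. It differs from the sum in (i) by $f(X_n)-f(X_0)$, which is $o(n)$ a.s. by (5) and Lemma 7.1. This proves (i). Part (ii) follows from Proposition 3.4 by averaging. ∎

### 6.3 Proof for Section 5

**Proof of Theorem 5.1.** *Drift.* With $u=w(y)/w(x)$,

$$r(x,y)\{V(y)-V(x)\}=(1\wedge u)(u^{-\tau}-1)V(x)\le\kappa V(x),$$

because $\sup_{0<u\le1}(u^{1-\tau}-u)=\kappa$. Thus B1(a) holds with rate $\lambda'=(1-s)\lambda+s(1+\kappa)\in[\lambda,1)$. Since $P_\theta\ge(1-s)P$, EES2 gives B1(b).

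Write $P_\star=P_{\tilde\pi}$. The function $\pi(x)\tilde\pi(y)r(x,y)$ is symmetric, so (4) gives $\pi P_\star=\pi$. Hence $\pi_{\tilde\pi}=\pi$.

*Convergence of the kernels on a fixed function.* Let $U=1$ for the first assertion and $U=V^\alpha$ for the second. We claim that, for each $h\in\mathcal L_U$,

$$\Delta_n(h):=|P_{\theta_n}h-P_\star h|_U\to0\quad\text{a.s.}\tag{7}$$

First, $\theta_n(\varphi)\to\tilde\pi(\varphi)$ a.s. whenever $0\le\varphi\le U$. For $U=1$ this is EES4. For $U=V^\alpha$, note that $\tilde\pi(V\wedge t)=\lim_n\mathbb E\theta_n(V\wedge t)\le\sup_n\mathbb EV(Y_n)$, so $\tilde\pi(U)<\infty$. Truncation and EES4 give $\liminf_n\theta_n(\varphi)\ge\tilde\pi(\varphi)$, and likewise for $U-\varphi$. Since $\theta_n(U)\to\tilde\pi(U)$, convergence follows.

For such $\varphi$, the functions $t\mapsto\theta_n(\varphi\cdot(1\wedge tw))$ are non-decreasing on $[0,\infty]$. Almost surely they converge, at all rational $t$ and at $\infty$, to the continuous function $t\mapsto\tilde\pi(\varphi\cdot(1\wedge tw))$. Monotonicity makes the convergence uniform. Take $t=1/w(x)$, and let $\varphi$ run over suitable multiples of $\mathbf 1_{\mathsf X_\ell}$ and $h^\pm\mathbf 1_{\mathsf X_\ell}$. Since $\theta_n(\mathsf X_\ell)\to\tilde\pi(\mathsf X_\ell)>0$, formula (4) gives (7).

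*Marginals.* For bounded $h$, (1), (7) and bounded convergence give $\mathbb Eh(X_{n+1})-\mathbb EP_\star h(X_n)\to0$. Let $|f|\le1$. Taking $h=P_\star^jf$ for $j<N$ and telescoping, we obtain

$$\mathbb Ef(X_{n+N})-\mathbb EP_\star^Nf(X_n)\to0 .$$

By (3), $|\mathbb EP_\star^Nf(X_n)-\pi(f)|\le\mathbb E[2\wedge C\rho^NV(X_n)]$. As $N\to\infty$ this tends to zero uniformly in $n$, because $\{V(X_n)\}$ is bounded in probability.

*Strong law.* For a fixed $g\in\mathcal L_U$, identity (6) with $g_k=g$ and Lemma 7.1 give

$$n^{-1}\sum_{k<n}(g-P_{\theta_k}g)(X_k)\to0\quad\text{a.s.}$$

With $g=U$, the drift inequality yields $\limsup_nn^{-1}\sum_{k<n}U(X_k)<\infty$. With $g=R_{\tilde\pi}f$, constructed from $U$, Lemma 4.1 and (7) then yield

$$\Big|n^{-1}\sum_{k<n}f(X_k)-\pi(f)\Big|\le o(1)+n^{-1}\sum_{k<n}\Delta_k(g)U(X_k)\to0\quad\text{a.s.}$$

Finally, $f(X_n)-f(X_0)=o(n)$ a.s., as before. ∎

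## 7 Technical lemmas

The first lemma is a case of Chow's strong law (Hall and Heyde, 1980, Theorem 2.18). The second is a standard form of dominated convergence for varying measures. Its use for powers of kernels follows Atchadé and Liu (2006) and AFMP.

**Lemma 7.1.** *Let $\{Z_k\}$ be adapted and bounded in $L^p$ for some $p>1$. Then, almost surely, $Z_n=o(n)$ and $\sum_{k=1}^n\{Z_k-\mathbb E[Z_k\mid\mathcal F_{k-1}]\}=o(n)$.*

*Proof.* We may assume $p\le2$. We have $\sum_k\mathbb E|Z_k/k|^p<\infty$, which gives the first claim. Write $Z_k/k=A_k+B_k$, with $A_k=(Z_k/k)\mathbf 1_{\{|Z_k|\le k\}}$. Both $A_k^2$ and $|B_k|$ are at most $|Z_k/k|^p$. After conditional centring, the partial sums of the $A_k$ therefore form an $L^2$-bounded martingale, and the series of the $B_k$ converges absolutely a.s. So $\sum_kk^{-1}\{Z_k-\mathbb E[Z_k\mid\mathcal F_{k-1}]\}$ converges a.s., and Kronecker's lemma applies. ∎

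**Lemma 7.2.** *Let $V\ge1$ and $\alpha\in(0,1)$. Let $\mu_n,\mu$ be probability measures with $\mu_n(B)\to\mu(B)$ for all $B\in\mathcal X$ and $\mu(V)+\sup_n\mu_n(V)<\infty$. If $h_n\to h$ pointwise and $\sup_n|h_n|_{V^\alpha}<\infty$, then $\mu_n(h_n)\to\mu(h)$.*

*Proof.* A function $\varphi\in\mathcal L_{V^\alpha}$ is bounded on $\{V\le t\}$ and satisfies $|\varphi|\le|\varphi|_{V^\alpha}t^{\alpha-1}V$ elsewhere. It is therefore a limit of simple functions in $|\cdot|_V$, so $\mu_n(\varphi)\to\mu(\varphi)$. Applying this to $h$ and to $e_N=\sup_{n\ge N}|h_n-h|$ gives

$$\limsup_n|\mu_n(h_n)-\mu(h)|\le\mu(e_N).$$

The right side tends to zero as $N\to\infty$ by dominated convergence. ∎
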